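# A Short Proof of the Regret Bounds for Multi-User Contextual Cascading Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Jia (2025) study cascading bandits in which $N$ users arrive in each of $T$ episodes, each user sees up to $H$ items, and the value of a click depends on the item. They state a regret bound of $\widetilde{\mathcal O}(\sqrt{THN})$, after warm-up, for their algorithm UCBBP. We give a short proof of this bound that removes the factor $\sqrt H$ and three of the five assumptions. The proof uses only that the algorithm is nearly greedy, so it also covers their second algorithm, AUCBBP. With their margin assumption and one more lemma, both algorithms have regret polylogarithmic in $N$, $T$ and $H$ after warm-up, when problem constants are treated as fixed. This improves the rate $\widetilde{\mathcal O}(\sqrt{T+HN})$ stated for AUCBBP.

## 1. Introduction

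A recommendation platform often shows a user one item after another until the user clicks or leaves. Cascading bandits (Kveton et al. 2015) model the task of learning from such sessions. Park and Jia (2025) add two features of advertising: different clicks earn different revenues, and many users are served between model updates. Their algorithms fit a logistic click model, plan each session by backward induction, and add an exploration bonus.

Their analysis of UCBBP uses fifteen lemmas. These include a recursion for value errors, a margin argument, a matrix Chernoff bound and several sums of confidence widths. We replace that chain with three observations.

1. **A session has at most one click.** Its value is therefore Lipschitz in the logits, with a constant independent of its length.
2. **All arms share one slope.** A Gaussian variable cannot be approximated well by $K$ intercepts. Once every arm has been shown often enough, all confidence widths are small, however the arms were assigned to users.
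3. **Both algorithms are nearly greedy.** When all widths are small, the bonus is a small planning error. Optimism is not needed.

A session planned from $m$ earlier sessions thus has regret of order $m^{-1/2}$, and summing gives the theorem.

### 1.1 Contributions

- Theorem 1 bounds the regret of UCBBP after warm-up by $\widetilde{\mathcal O}(\sqrt{(d+K)NT})$. Corollary 1 recovers Park and Jia's explicit bound, with their confidence radius, for every $T$ and up to an absolute constant. Their assumptions (A3)–(A5) are not used.
- Theorem 2 gives a polylogarithmic bound for both algorithms under (A3). It improves the rate in their second theorem, although its prefactor is different and involves the margin.
- The proofs avoid two invalid steps in the original analysis, identified in Sections 5.3 and 7.3.

The original statements require some interpretation, notably of the estimator and of the boundedness assumption. Remarks 1–3 explain our reading.

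## 2. Related Work

**Cascading bandits** admit bounds with no polynomial dependence on the list length in several settings (Vial et al. 2022, Choi et al. 2023). Our planning lemma belongs to this line. It combines a simulation lemma in the style of Kearns and Singh (2002) with the performance-difference identity of Kakade and Langford (2002).

**Contextual bandits** supply the statistical tools. We treat the estimator as in Filippi et al. (2010), using the inequality of Abbasi-Yadkori et al. (2011). Kannan et al. (2018) and Bastani et al. (2021) show that random contexts can replace deliberate exploration. Goldenshluger and Zeevi (2013) obtain logarithmic regret by counting near ties, and Kim and Oh (2024) derive the rarity of near ties from the context density. Our coverage lemma uses the small-ball method of Koltchinskii and Mendelson (2015), and its first case is the classical lower bound for scalar quantization (Gray and Neuhoff 1998).

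The closest work is Park and Jia (2025), to whom the model, the algorithms and the target bounds are due. They also aim to control the widths of all arms through the growth of the design matrix. We know of no other proof of their bounds.

## 3. Problem Setting

### 3.1 Problem Formulation

There are $K\ge2$ arms with known rewards $e_k\in(0,e_{\max}]$. In episode $t\in[T]$ the learner observes contexts $x_{t,1},\dots,x_{t,N}\in\mathbb R^d$. Each context starts a session, in which the arms of a slate $\pi=(k_1,\dots,k_H)\in[K]^H$ are displayed in order. A click on arm $k$ earns $e_k$ and ends the session.

Put $D=d+K$ and $z(x,k)=[x;\mathbf k]\in\mathbb R^D$, where $\mathbf k$ is the one-hot vector of arm $k$. Given the past, a display is clicked with probability
$$f_k(x)=\sigma\big(z(x,k)^\top\theta\big)=\sigma(x^\top\theta_x+a_k),$$
where $\sigma$ is the logistic function and $\theta=[\theta_x;a]$ is unknown.

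We write $\|z\|_A^2=z^\top Az$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

### 3.2 MDP Representation

Fix a context and suppress it from the notation. With $V_{H+1}=V^\pi_{H+1}=0$, define
$$Q_h(k)=f_ke_k+(1-f_k)V_{h+1},\qquad V_h=\max_kQ_h(k),\qquad V_h^\pi=f_{k_h}e_{k_h}+(1-f_{k_h})V^\pi_{h+1}.$$
All these values lie in $[0,e_{\max}]$. The regret of a session is $V_1-V_1^\pi$, and $\operatorname{Regret}(T)$ is its sum over the $NT$ sessions.

Let $\operatorname{gap}_h=V_h-Q_h(k_h)$, and let $R_h=\prod_{s<h}(1-f_{k_s})$ be the probability of reaching step $h$. Since $V_h-V_h^\pi=\operatorname{gap}_h+(1-f_{k_h})(V_{h+1}-V_{h+1}^\pi)$, we have
$$V_1-V_1^\pi=\sum_{h=1}^HR_h\operatorname{gap}_h. \tag{1}$$

## 4. Algorithm: UCBBP

The first $T_0\ge1$ episodes are a round-robin warm-up, which we take to mean that the opening arms of successive sessions cycle through $[K]$. We assume $T>T_0$, since otherwise the regret is at most $NT_0e_{\max}$.

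### 4.1 Parameter Estimation

Number the displays chronologically, with features $z_j$ and click indicators $y_j$. Let $J_t$ be the number of displays in the first $t$ episodes, and let $\widetilde T=J_T\in[NT,NTH]$. A display in episode $t$ has weight $w_j=\sigma'(z_j^\top\hat\theta_{t-1})$, where $\hat\theta_0=0$. For $\lambda>0$, set
$$A_t=\lambda I+\sum_{j\le J_t}w_jz_jz_j^\top.$$
The estimate $\hat\theta_t$ minimizes the weighted, ridge-regularized logistic loss. Equivalently,
$$\sum_{j\le J_t}w_j\big(y_j-\sigma(z_j^\top\hat\theta_t)\big)z_j=\lambda\hat\theta_t. \tag{2}$$

**Remark 1.** This is the estimator that Park and Jia analyze (see the proof of their Lemma 17). Their pseudocode approximates it by $A_t^{-1}\sum_j(y_j-\hat p_j)z_j$, where $\hat p_j$ is the prediction made at display $j$. Neither their proof nor ours covers that recursion. It cannot be consistent for $\theta\ne0$ when $A_t$ grows linearly, because consistency would make the sum $o(t)$ and send the estimate to zero.

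### 4.2 Backward Planning and Upper Confidence Bounds

In episode $t+1>T_0$, the learner computes $\hat f,\hat Q,\hat V$ as in Section 3, with $\hat\theta_t$ in place of $\theta$. At step $h$ it displays
$$k_h\in\arg\max_k\Big\{\hat Q_h(x,k)+\beta_t\|z(x,k)\|_{A_t^{-1}}\Big\}, \tag{3}$$
breaking ties by a fixed rule. We allow any radii $\beta_t\ge0$ determined by the first $t$ episodes, and write $\beta=\max_{t\le T}\beta_t$.

## 5. Regret Analysis of UCBBP

### 5.1 Assumptions

**(A1)** The features $z(x_{t,n},k)$, for $t\in[T]$, $n\in[N]$ and $k\in[K]$, have norm at most $c_z$.

**(A2)** The contexts are independent draws from $\nu=\mathcal N(0,I_d)$.

We use the following problem constants of Park and Jia.

- $c_\mu=\min_{|u|\le B}\sigma'(u)$, where $B$ bounds $|z^\top\theta|$ and $|z^\top\hat\theta_t|$ for the features in (A1) and $T_0\le t<T$.
- $\hat\sigma_{\min}$ is the least value of $\sigma(z^\top\hat\theta_t)$ over the same range, and $w_{\min}=\min_jw_j$.
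- $p_{\min}=\min_{T_0<t\le T,\,k}\nu(G_{t,k})$. Here $G_{t,k}$ is the set of contexts whose session in episode $t$ would open with arm $k$, given the earlier episodes.

The last quantity is the selection probability defined in their appendix, restricted to the first step. The restriction can only improve the bounds. Note that $c_z\ge1$ and $p_{\min}\le1/K$. If $p_{\min}=0$, the bounds are read as infinite.

**Remark 2.** No constant bounds a Gaussian vector almost surely. We therefore treat (A1) as a property of the realized run, just as $w_{\min}$ and $\widetilde T$ are. Our bounds hold on one event of probability at least $1-\delta$, simultaneously for all $c_z$ and $B$ valid for that run. For a suitable fixed $c_z$ of order $\sqrt{d+\log(NT/\delta)}$, (A1) holds with probability at least $1-\delta$. As in the original paper, $\widetilde{\mathcal O}$ treats the problem constants as fixed; the theorems display the dependence on them.

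### 5.2 Regret Bound of UCBBP

For $\delta\in(0,1)$ and a sufficiently large absolute constant $C$, put
$$\ell=D\log\!\Big(2\widetilde T\big(1+c_z^2/\lambda\big)\Big)+\log\frac1\delta+\lambda\|\theta\|^2,\qquad 
\Lambda=C\Big(\frac{e_{\max}\sqrt\ell}{c_\mu}+\frac{\beta}{\hat\sigma_{\min}}\Big)c_z\sqrt{\frac{\log K}{w_{\min}p_{\min}}}.$$

**Theorem 1 (Regret of UCBBP).** *Under (A1) and (A2), with probability at least $1-\delta$,*
$$\operatorname{Regret}(T)\le NT_0e_{\max}+2\Lambda\sqrt{NT}.$$

For comparison, Park and Jia choose
$$\beta_t=\kappa e_{\max}c_z\sqrt{2D\log J_t\,\log(D/\delta)},\qquad \kappa^2=3+2\log\Big(1+\frac{c_z^2}{8\lambda}\Big). \tag{4}$$
The proof of their Theorem 1 ends with the bound
$$NT_0e_{\max}+\frac{e_{\max}\beta\sqrt{NT\mathcal V}}{c_\mu\hat\sigma_{\min}}+2\beta\sqrt{\widetilde T\mathcal V},\qquad 
\mathcal V=\frac{4c_z^2}{w_{\min}p_{\min}}\log\Big(1+\frac{w_{\min}p_{\min}\widetilde T}{2\lambda}\Big). \tag{5}$$
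The third term contributes the factor $\sqrt H$, and it can be dropped.

**Corollary 1.** *Use the radii (4), and suppose that $e_{\max}=1$, $\|\theta\|\le1$ and $\lambda\le c_z^2$. On the event of Theorem 1,*
$$\operatorname{Regret}(T)-NT_0\lesssim\frac{\beta\sqrt{NT\mathcal V}}{c_\mu\hat\sigma_{\min}}.$$

**Remark 3.** These normalizations serve only for the comparison. The first is a choice of unit, which does not change the algorithm. The second is implicit in Park and Jia's use of $\sigma(-c_z)$ as the least click probability. Some upper bound on $\lambda$ is necessary: as $\lambda\to\infty$ the algorithm stops learning, while $\mathcal V\to0$.

In their printed statement, the third term of (5) appears as $e_{\max}\beta^2\sqrt{NT\widetilde T\mathcal V}/(c_\mu\hat\sigma_{\min})$. Under these normalizations it exceeds $NTe_{\max}$, so the printed inequality holds for every policy. We compare with (5), which is stronger and gives the announced rate.

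### 5.3 Proof Outline

The first lemma reduces regret to the error in the logits and the size of the bonus.

**Lemma 1 (Planning).** *Fix $x$ and $\hat\theta$ with $|z(x,k)^\top(\hat\theta-\theta)|\le\varepsilon$ for all $k$. If a slate $\pi$ satisfies $\hat Q_h(k_h)\ge\hat V_h-\omega$ for all $h$, then*
$$\operatorname{gap}_h\le2e_{\max}\varepsilon+\omega,\qquad V_1-V_1^\pi\le2e_{\max}\varepsilon+\frac{\omega}{\min_k\hat f_k}.$$

The second lemma collects three standard concentration bounds. Number the sessions $i=1,\dots,NT$ by episode and user, and call their contexts $x_i$. A *slab* is a set $S=\{x:v^\top x\in I\}$, where $I$ is a possibly unbounded interval. Let $n_m(S)=\#\{i\le m:x_i\in S\}$.

**Lemma 2 (Concentration).** *There is an absolute constant $C_0$ such that, with probability at least $1-\delta$, the following hold for all $m\le NT$ and $T_0\le t<T$.*

*(a) Every slab $S$ satisfies $\frac12m\nu(S)-C_0\ell\le n_m(S)\le2m\nu(S)+C_0\ell$.*

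*(b) Every arm opens at least $\frac12p_{\min}Nt-C_0\ell$ of the first $Nt$ sessions.*

*(c) $\|\hat\theta_t-\theta\|_{A_t}\le C_0\sqrt\ell/c_\mu$.*

The rest of the argument is deterministic.

**Lemma 3 (Coverage).** *On the event of Lemma 2, suppose that $T_0\le t<T$ and $p_{\min}Nt\ge200C_0\ell$. Then every $z=z(x,k)$ with $\|z\|\le c_z$ satisfies*
$$\|z\|_{A_t^{-1}}^2\lesssim\frac{c_z^2\log K}{w_{\min}p_{\min}Nt}.$$

This replaces Lemma 13 of Park and Jia, whose proof treats $\mathbb E[zz^\top]$ as block diagonal. The off-diagonal block need not vanish, because the arm depends on the context. Our proof allows arbitrary dependence.

The lemmas are proved in Appendix A and combined in Appendix B.

## 6. Enhanced Algorithm: AUCBBP

AUCBBP uses the same warm-up and estimator. At each step of episode $t$, it ranks all $N$ contexts by the confidence width of the arm proposed by (3). The top $M_t=\max\{1,\lfloor N\exp(-t/\log T)\rfloor\}$ contexts receive that arm, and the others receive a maximizer of $\hat Q_h(x,\cdot)$. The ranking does not use the current episode's clicks, so every slate is again fixed at the start of the episode.

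## 7. Regret Analysis of AUCBBP

### 7.1 Assumptions

For AUCBBP, let $G_{t,k}$ be the set of contexts on which both rules open with arm $k$, and define $p_{\min}$ accordingly. We now add Park and Jia's margin assumption.

**(A3)** There are $\Delta_0,\gamma_0>0$ such that, for every step $h$ and arm $k$,
$$\nu\Big\{x:Q_h(x,k)\ge\max_{k'\ne k}Q_h(x,k')+\Delta_0\Big\}\ge\gamma_0.$$

This forces $\theta_x\ne0$. It also keeps $p_{\min}$ away from zero after a sufficient warm-up (Remark 4).

### 7.2 Regret Bound of AUCBBP

**Theorem 2 (Regret of AUCBBP).** *Theorem 1 also holds for AUCBBP. If (A3) holds as well, then either algorithm satisfies, with probability at least $1-\delta$,*
$$\operatorname{Regret}(T)-NT_0e_{\max}\lesssim\frac{K^2\log(NT)}{c_\mu}\left(\frac{\Lambda^2}{c_\mu^2\Delta_0\|\theta_x\|}+e_{\max}\ell\right).$$

With the radii (4) and fixed problem constants, the right side is $\mathcal O(\log^2(NTH))$. It is therefore smaller than Park and Jia's bound of order $\sqrt{(d+K)(T+HN)}$ once $N+T$ exceeds an instance-dependent threshold. We do not claim their explicit prefactor below that threshold.

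### 7.3 Proof Outline

Lemma 18 of Park and Jia bounds the total regret of $N-M_t$ greedy users by $\sqrt{N-M_t}$ times a bound for one user. Summation gives only the factor $N-M_t$, which leads back to $\sqrt{NT}$. We obtain the improvement from a different fact: mistakes occur only near ties, and near ties are rare.

**Lemma 4 (Near Ties).** *Assume (A3). Fix a step $h$, distinct arms $k,k'$, and $\eta>0$. The contexts whose true logits lie in $[-B,B]$ and which satisfy $|Q_h(x,k)-Q_h(x,k')|\le\eta$ are contained in a slab of measure at most $\eta/(c_\mu^2\Delta_0\|\theta_x\|)$.*

Gaps of size at most $\eta$ thus cost order $\eta^2$ per session on average. Appendix C proves the lemma and the theorem.

## 8. Conclusion

The regret bound for UCBBP follows from the Lipschitz continuity of a session's value and a counting argument for confidence widths. Since the bonus enters only as a planning error, the proof applies equally to AUCBBP. Under the margin assumption both algorithms achieve the faster rate, so this rate does not depend on restricting exploration to a subset of users.

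## Appendix A. Preparatory Lemmas

**Proof of Lemma 1.** Regard the value of a fixed slate as a function of its $H$ logits. Its derivative in the logit at position $h$ is
$$R_hf_{k_h}(1-f_{k_h})(e_{k_h}-V^\pi_{h+1}).$$
The numbers $R_hf_{k_h}$ are the probabilities of a click at position $h$, so they sum to at most one. The value is therefore $e_{\max}$-Lipschitz in the sup norm of the logits.

The same holds from any starting step, and it holds for $Q_h(k)$ and $V_h$ because they are maxima of slate values. Thus each of $V_1^\pi$, $Q_h(k)$ and $V_h$ is within $e_{\max}\varepsilon$ of its estimate. This gives the first claim. For the second, identity (1) in the estimated model gives
$$\hat V_1-\hat V_1^\pi\le\omega\sum_{h\ge1}\big(1-\min_k\hat f_k\big)^{h-1}=\frac{\omega}{\min_k\hat f_k}.\qquad\square$$

**Proof of Lemma 2.** We allow each part to fail with probability $\delta/3$.

(a) We use the relative Vapnik–Chervonenkis inequalities (Cortes et al. 2019, Section 3). Consider a class of sets with growth function $\Pi$, and put $L=\log(4\Pi(2m)/\delta')$. For $m$ independent samples from $\nu$, each of
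$$m\nu(S)-n_m(S)\le2\sqrt{m\nu(S)L},\qquad n_m(S)-m\nu(S)\le2\sqrt{n_m(S)L}$$
holds for all sets in the class with probability at least $1-\delta'$.

A slab is an intersection of two half-spaces, so $\Pi(2m)\le(2m+1)^{2(d+1)}$. Take $\delta'=\delta/(6NT)$, which makes $L\lesssim\ell$. A union bound over $m$ and the inequality $2\sqrt{sL}\le s/2+2L$ give (a).

(b) Fix $k$. For a session $i$ in an episode $s>T_0$, put $I_i=\mathbf 1\{x_i\in G_{s,k}\}$ and $p_i=\nu(G_{s,k})$. Given the earlier episodes and contexts, $\exp(-I_i)$ has mean at most $1-p_i/2\le\exp(-p_i/2)$. Hence $\exp\sum_i(p_i/2-I_i)$ is a nonnegative supermartingale starting at one.

By Ville's maximal inequality, with probability at least $1-\delta/(3K)$, all partial sums satisfy
$$\sum_iI_i\ge\tfrac12\sum_ip_i-\log(3K/\delta).$$
The warm-up contributes at least $NT_0/K-1\ge p_{\min}NT_0-1$ further sessions. A union bound over $k$ gives (b).

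(c) We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $X_j$ be predictable vectors, let $\epsilon_j$ be adapted, conditionally centered and $1$-sub-Gaussian, and let $A=\lambda I+\sum_jX_jX_j^\top$. With probability at least $1-\delta'$, all partial sums satisfy
$$\Big\|\sum_j\epsilon_jX_j\Big\|^2_{A^{-1}}\le\log\det(A/\lambda)+2\log(1/\delta').$$
Take $X_j=\sqrt{w_j}\,z_j$, $\epsilon_j=\sqrt{w_j}\,(y_j-\sigma(z_j^\top\theta))$ and $\delta'=\delta/3$. Since $\log\det(A_t/\lambda)\le D\log(1+\widetilde Tc_z^2/\lambda)$, the sum $\xi=\sum_{j\le J_t}\epsilon_jX_j$ satisfies $\|\xi\|_{A_t^{-1}}\lesssim\sqrt\ell$.

With $\zeta=\hat\theta_t-\theta$, equation (2) becomes
$$\lambda\zeta+\sum_{j\le J_t}w_j\big(\sigma(z_j^\top\hat\theta_t)-\sigma(z_j^\top\theta)\big)z_j=\xi-\lambda\theta.$$
Take the inner product with $\zeta$. Since $\sigma'\ge c_\mu$ on $[-B,B]$ and $c_\mu\le1$,
$$c_\mu\|\zeta\|_{A_t}^2\le\big(\|\xi\|_{A_t^{-1}}+\sqrt\lambda\|\theta\|\big)\|\zeta\|_{A_t}\lesssim\sqrt\ell\,\|\zeta\|_{A_t}.\qquad\square$$

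The same calculation with unit weights proves (c), in a larger norm, for the unweighted ridge maximum likelihood estimator. Our results therefore hold for that estimator too.

**Proof of Lemma 3.** Write $m=Nt$ and $p=p_{\min}$. The additive errors in Lemma 2(a) and (b) are at most $pm/200$. In particular, each arm opens at least $pm/3$ of the first $m$ sessions.

Let $k(i)$ be the opening arm of session $i$. For $[v;b]\in\mathbb R^d\times\mathbb R^K$, put
$$q=\sum_{i\le m}\big(v^\top x_i+b_{k(i)}\big)^2\le\frac{\|[v;b]\|^2_{A_t}}{w_{\min}}.$$
Some session $i$ opening with arm $k$ contributes at most $3q/(pm)$ to this sum. Since $\|x-x_i\|\le2c_z$,
$$|v^\top x+b_k|\le\sqrt{3q/(pm)}+2c_z\|v\|.$$
Now $\|z\|_{A_t^{-1}}$ is the maximum of $|v^\top x+b_k|$ over $\|[v;b]\|_{A_t}\le1$. It therefore suffices to prove
$$q\gtrsim\frac{pm}{\log K}\|v\|^2. \tag{6}$$
By homogeneity assume $\|v\|=1$. There are two cases.

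*Case $p\le K^{-2}$.* Each of the $K$ slabs $\{x:|v^\top x+b_k|\le1/(4K)\}$ has measure at most $1/(5K)$. By Lemma 2(a), each contains at most $m/(2K)$ of the first $m$ contexts. At least $m/2$ contexts lie outside all of them, so $q\ge m/(32K^2)\ge pm/32$.

*Case $p>K^{-2}$.* Let $\bar\Phi$ be the standard normal upper tail, and define $\tau>1$ and $r>0$ by
$$\bar\Phi(\tau)=p/10,\qquad\bar\Phi(\tau+2r)=p/20.$$
By Lemma 2(a), at most $pm/4$ of the numbers $v^\top x_i$ exceed $\tau$, and at least $pm/50$ exceed $\tau+2r$.

- If $b_k\le-\tau-r$ for some $k$, then at least $pm/3-pm/4$ sessions opening with $k$ have $v^\top x_i+b_k\le-r$.
- Otherwise, every session with $v^\top x_i>\tau+2r$ has $v^\top x_i+b_{k(i)}\ge r$.

Either way, $q\ge pmr^2/50$.

It remains to bound $r$. The normal hazard rate at $s\ge1$ is at most $s+1/s\le2s$. Integrating it over $[\tau,\tau+2r]$ gives $\log2\le4r(\tau+2r)$. Also $\bar\Phi(s)\le\exp(-s^2/2)$ gives $(\tau+2r)^2\le2\log(20K^2)$. Thus $r^2\gtrsim1/\log K$, which proves (6). $\square$

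## Appendix B. Total Regret of UCBBP

**Proof of Theorem 1.** Work on the event of Lemma 2. Consider a context $x$ in episode $t+1>T_0$, and put $s=\max_k\|z(x,k)\|_{A_t^{-1}}$. Rule (3) guarantees
$$\hat Q_h(k_h)\ge\hat V_h-\beta s. \tag{7}$$
By Lemma 2(c) and Cauchy–Schwarz, Lemma 1 applies with $\varepsilon=C_0s\sqrt\ell/c_\mu$ and $\omega=\beta s$. If $p_{\min}Nt\ge200C_0\ell$, Lemma 3 then gives
$$V_1-V_1^\pi\le\frac{\Lambda}{\sqrt{Nt}},\qquad\max_h\operatorname{gap}_h\le\frac{\Lambda}{\sqrt{Nt}}. \tag{8}$$
Otherwise $\Lambda/\sqrt{Nt}\ge e_{\max}$ for $C$ large enough, so (8) still holds. Therefore
$$\operatorname{Regret}(T)\le NT_0e_{\max}+\sum_{t=T_0}^{T-1}\frac{N\Lambda}{\sqrt{Nt}}\le NT_0e_{\max}+2\Lambda\sqrt{NT}.\qquad\square$$

**Proof of Corollary 1.** The normalizations give $\ell\lesssim\beta^2$ and $K\le\beta^2$. Put $y=w_{\min}p_{\min}\widetilde T/(2\lambda)$. Then
$$\Lambda\lesssim\frac{\beta\sqrt{\mathcal V}}{c_\mu\hat\sigma_{\min}}\sqrt{\frac{\log K}{\log(1+y)}},$$
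which proves the claim if $1+y\ge K$. Otherwise $\log(1+y)\ge y/(1+y)\ge y/K$, so $\mathcal V\ge2NT/K$. In that case $\beta\sqrt{NT\mathcal V}\ge NT\ge\operatorname{Regret}(T)$. $\square$

## Appendix C. Total Regret of AUCBBP

**Proof of Lemma 4.** All true values depend on $x$ only through $u=x^\top\theta_x$.

We first record two facts. An arm of largest reward has $Q_h\ge V_{h+1}$, so any optimal arm has reward at least $V_{h+1}$. Raising that arm's click probability therefore cannot lower its value. By backward induction, every $V_h$ is nondecreasing in $u$.

Label the two arms so that $a_k\le a_{k'}$, and hence $f_k\le f_{k'}$. We have
$$Q_h(k)-Q_h(k')=f_{k'}(e_k-e_{k'})-(f_{k'}-f_k)(e_k-V_{h+1}).$$
By (A3), there is a context at which $k$ is optimal with margin $\Delta_0$. The last product is nonnegative there, so $e_k-e_{k'}\ge\Delta_0$.

Dividing the identity by $f_{k'}(1-f_k)$ gives
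$$\psi(u):=\frac{Q_h(k)-Q_h(k')}{f_{k'}(1-f_k)}=(e_k-e_{k'})\big(1+\exp(u+a_k)\big)+\big(1-\exp(a_k-a_{k'})\big)\big(V_{h+1}(u)-e_k\big).$$
The second term is nondecreasing. On the interval where all logits lie in $[-B,B]$, the first has derivative at least $\Delta_0\exp(-B)\ge\Delta_0c_\mu$. On the same interval, $f_{k'}(1-f_k)\ge f_k(1-f_k)\ge c_\mu$.

A near tie thus requires $|\psi(u)|\le\eta/c_\mu$, which confines $u$ to an interval of length at most $2\eta/(c_\mu^2\Delta_0)$. The density of $u$ is at most $1/(\sqrt{2\pi}\|\theta_x\|)$, and the claim follows. $\square$

**Proof of Theorem 2.** A greedy choice also satisfies (7), and contexts in $G_{t,k}$ still open with arm $k$. Hence Lemmas 1–3, inequality (8) and Theorem 1 hold for AUCBBP without change.

Partition the sessions into at most $1+\log_2(NT)$ blocks of the form $m/2<i\le m$, with integer $m\le NT$. If session $i$ of such a block lies in episode $t+1>T_0$, then $Nt\ge i/2>m/4$. By (8), all its gaps are at most $\eta=2\Lambda/\sqrt m$.

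Fix $h$. If such a session has $\operatorname{gap}_h>0$, its context lies in one of the $\binom K2$ slabs of Lemma 4. By Lemma 2(a), the number of these sessions in the block is at most
$$K^2\Big(\frac{2m\eta}{c_\mu^2\Delta_0\|\theta_x\|}+C_0\ell\Big).$$
Each gap is at most $\min\{\eta,e_{\max}\}$. The sum of $\operatorname{gap}_h$ over the block's sessions after warm-up is therefore at most
$$K^2\Big(\frac{8\Lambda^2}{c_\mu^2\Delta_0\|\theta_x\|}+C_0e_{\max}\ell\Big).$$
Finally, $f_k\ge f_k(1-f_k)\ge c_\mu$, so $R_h\le(1-c_\mu)^{h-1}$ in (1). Summing over $h$ costs a factor of at most $1/c_\mu$. Summing over the blocks and adding the warm-up completes the proof. $\square$

**Remark 4.** Assumption (A3) gives a lower bound on $p_{\min}$ for either algorithm. Let $\Lambda_0$ be $\Lambda$ with $\gamma_0/2$ in place of $p_{\min}$. Suppose that $NT_0>(\Lambda_0/\Delta_0)^2$ and that the ball $\{x:\|x\|^2+1\le c_z^2\}$ has measure at least $1-\gamma_0/2$.

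The proof of the gap bound in (8) applies to every context in this ball. It uses $p_{\min}$ only as a number at most $1/K$ that bounds $\nu(G_{s,k})$ from below for $T_0<s\le t$. If these measures are all at least $\gamma_0/2$, every gap on the ball in episode $t+1$ is below $\Delta_0$. Then (A3) gives $\nu(G_{t+1,k})\ge\gamma_0/2$. By induction from $t=T_0$, we have $p_{\min}\ge\gamma_0/2$ on the event constructed in the proof of Lemma 2.
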